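\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{An Entropy Formula for the Permanent Memory of Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a transformer that samples text forever retains of what it wrote at the start. We allow any fixed smooth transformer, with MLPs, normalization, RoPE, and local and global layers, at any positive temperature. If its cache converges, the mutual information between the first $n$ tokens and the infinitely distant future is $(h+o(1))\log n$. Here $h$ is the expected value of $\sum_\lambda(\operatorname{Re}\lambda-\frac12)^+$, over the eigenvalues of the Jacobian of the mean-field cache map at the limit. With Lyapunov exponents in place of eigenvalues, the formula extends to limit cycles and other limit sets, and it is an upper bound with no assumption on the dynamics. In particular, a unique limit does not make a model forget its prompt: the threshold for stability is $1$, but the threshold for forgetting is $\frac12$. We also show that every transformer forgets at high temperature, and that no prompt of length $n$ passes more than $O(\log n)$ bits to the text beyond position $n^3$.
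\end{abstract}

\section{Introduction}

This paper is about what a transformer remembers when it is left to generate indefinitely. \citet{blumer} recently studied this regime. They were motivated by \emph{lock-in}, the possibility that a model with no further input reaches a state whose influence never wears off. They proved that the empirical KV cache $m$ follows an ODE
\[
\frac{dm}{ds}=\Gamma(m)-m
\]
in the time $s=\log t$. They also proved that the cache has a unique limit at high temperature, and that it need not converge in general. They describe these results as a partial answer to the question of lock-in.

The limit of the cache cannot settle that question. An influence may shrink to zero per token and still be visible after any given position, because the text after that position is infinitely long. We therefore measure lock-in directly. Let $\cT$ be the tail $\sigma$-field of the tokens $x_1,x_2,\ldots$. We call
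\[
I(x_{\le n};\cT)=\lim_{n'\to\infty}I(x_{\le n};x_{>n'})
\]
the \emph{permanent memory}: \textsl{it is what the first $n$ tokens say about the text that remains, however much of the beginning is cut off}.

\paragraph{The Entropy Formula.}
Suppose first that the cache converges to a limit $m^*$, which may be random. Our main result is that
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\frac{I(x_{\le n};\cT)}{\log n}
=\lim_{n\to\infty}\frac{I(x_{\le n};x_{>n})}{\log n}
=\E\sum_{\lambda}\Bigl(\operatorname{Re}\lambda-\frac12\Bigr)^+,
\end{equation}
where $\lambda$ ranges over the eigenvalues of the Jacobian of $\Gamma$ at $m^*$ (Corollary~\ref{cor:formula}). The layers need only be continuously differentiable. There is no condition on the weights, the temperature, or the RoPE frequencies, and the limit need not be isolated or hyperbolic.

If the cache does not converge, eigenvalues are replaced by Lyapunov exponents. The formula is then an upper bound for every smooth transformer (Theorem~\ref{thm:upper}). It is an equality under a geometric condition on the limit set, which holds for all fixed points and all periodic orbits (Theorem~\ref{thm:formula}). Some such condition is necessary. These two statements are analogues of Ruelle's inequality and Pesin's formula in smooth ergodic theory.

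Here is a heuristic for the constant $\frac12$. Along an eigenvector, a perturbation of the summed cache grows like $t^\lambda$, while the sampling noise grows like $\sqrt t$. If $\lambda>\frac12$, the coefficient of $t^\lambda$ is revealed exactly by the distant future, and the first $n$ tokens fix it to within $n^{1/2-\lambda}$. This is $(\lambda-\frac12)\log n$ nats.

Our assumptions give no rates of convergence, so the proof does not use such coefficients. It compares pairs of runs instead, and it rests on three facts. Histories whose summed caches differ by $O(\sqrt t)$ have futures at bounded relative entropy. Independent runs spread out in every direction with exponent above $\frac12$, although the cache is infinite-dimensional and the only randomness is a choice among finitely many tokens. Finally, runs with a common past and a common distant future stay close in between.

\paragraph{Prompts.}
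Say that a model \emph{forgets} if, for any two prompts, the laws of the text after position $n$ merge in total variation as $n\to\infty$. A model with a unique limit forgets if every eigenvalue has real part below $\frac12$. If some eigenvalue has real part above $\frac12$, then two prompts remain almost perfectly distinguishable forever. At high temperature every transformer forgets (Theorem~\ref{thm:forget}). Thus there is a second critical temperature. The two-token example of \citet{blumer} has a unique limit for $\tau>a$, but its permanent memory is unbounded until $\tau=2a$.

One might hope to store much more by designing the first $n$ tokens instead of sampling them. This is not possible: for every transformer, an arbitrary prompt of length $n$ passes only $O(\log n)$ nats to the text beyond position $n^3$ (Theorem~\ref{thm:capacity}).

\subsection{Background}

Tokens lie in a finite vocabulary $\Sigma$, and $x_{(t,r]}=(x_{t+1},\ldots,x_r)$. A \emph{run} from a prompt $w$ is a sequence that begins with $w$ and is sampled from then on. One prompt is fixed unless we say otherwise. We write $H$ for entropy and $I$ for mutual information, in nats. Constants $C$ may change from line to line and may depend on the model and the temperature.

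We use the following standard facts.
\begin{itemize}[nosep]
\item For finite-valued $X$, $I(X;x_{>n})$ decreases to $I(X;\cT)$. The total variation distance between two laws of $x_{>n}$ decreases to their distance on $\cT$. Both follow from backward martingale convergence.
\item For a real random variable $Y$, $H(\lfloor Y\rfloor)\le\frac12\log(1+\E Y^2)+C$.
\item A martingale in a Hilbert space that starts at $0$ and has $n$ increments of norm at most $1$ leaves the ball of radius $y\sqrt n$ with probability at most $2e^{-y^2/2}$ \citep{pinelis}.
\item Suppose that the increments of a martingale array in $\mathbb R^k$ tend to zero uniformly, and that their summed conditional covariances converge in probability to a constant matrix. Then the row sums converge in law to the centered Gaussian with that covariance \citep{hallheyde}.
\end{itemize}

\section{Cache Dynamics}\label{sec:model}

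We use the architecture of \citet{blumer}. A transformer consists of a token embedding and finitely many layers with residual connections. A layer is a position-wise map, a local attention layer, or a global attention layer. Position-wise maps are locally Lipschitz maps of Euclidean space. Local layers use causal softmax attention with a fixed window and relative positions. The $L\ge1$ global layers use causal softmax attention with RoPE, and zero frequencies are allowed. Tokens are sampled from the output softmax at a temperature $\tau>0$. By induction over the layers, all hidden states are bounded, so all next token probabilities are bounded below.

The transformer is \emph{smooth} if its position-wise maps are $C^1$. This covers GELU and SwiGLU, and LayerNorm and RMSNorm with the usual positive stabilizing constant.

\subsection{The Cache as a Vector}

We need to measure fluctuations of order $t^{-1/2}$, so we place the cache in a Hilbert space. Let $\psi(k)=(k^{\otimes j}/\sqrt{j!})_{j\ge0}$. This map is smooth, and $\langle\psi(y),\psi(k)\rangle=e^{\langle y,k\rangle}$. Represent a rotated key $k$ and its value $v\in\mathbb R^d$ by $\psi(k)\otimes(1,v)$. Let
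\[
z_t\in\cH=\cH_1\oplus\cdots\oplus\cH_L
\]
collect these vectors for all global heads at position $t$, grouped by layer, and put
\[
S_t=z_1+\cdots+z_t,\qquad m_t=S_t/t.
\]
Let $e_0,\ldots,e_d$ be the standard basis of $\mathbb R^{1+d}$. For a rotated and scaled query $y$, the $i$th output coordinate of a head is
\begin{equation}\label{eq:read}
\frac{\langle m_t,\psi(y)\otimes e_i\rangle}{\langle m_t,\psi(y)\otimes e_0\rangle},
\end{equation}
with the inner products taken in that head's component.

Let $\theta$ be the vector of RoPE frequencies, let $\omega_t=t\theta \bmod 2\pi$, and let $\mathbb T$ be the closed group generated by $\theta$, with Haar probability measure $d\omega$. Suppose that every global head reads one fixed vector $m$ in \eqref{eq:read}. Then the computation at position $t$ depends only on $m$, $\omega_t$, and the last $W$ tokens $u_t\in\Sigma^W$, for a constant $W$. (Pad $u_t$ arbitrarily if $t<W$.) Let $q(\cdot\mid m,u,\omega)$ be the next token law of this \emph{frozen} network, and let $G(m,u,\omega)\in\cH$ be the vector it writes at the current position.

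We choose the domain of $m$ layer by layer. Given bounded sets $\cO_1,\ldots,\cO_{\ell-1}$ for the earlier components, let $R_\ell$ bound the queries, keys, and values of layer $\ell$ in both the true and the frozen network. Let $\cM_\ell\subset\cH_\ell$ be the closed convex hull of the vectors formed from keys and values of norm at most $R_\ell$. The denominators in \eqref{eq:read} are at least $e^{-R_\ell^2}$ on $\cM_\ell$. They are at least half of that on a bounded convex open neighborhood $\cO_\ell$. The set $\cM=\prod\cM_\ell$ is compact and convex, and it contains every $m_t$ and every value of $G$. The frozen network is defined on $\cO=\prod\cO_\ell$.

The network reads $m$ only through the compact set of vectors $\psi(y)\otimes e_i$ with $\|y\|\le R_\ell$. Let $|v|_*$ be the largest absolute inner product of $v$ with one of them. Then $|v|_*\le C\|v\|$. By compactness, for each $\eps>0$ there is a finite-rank orthogonal projection $P$ with
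\begin{equation}\label{eq:compact}
|v|_*\le C\|Pv\|+\eps\|v\|.
\end{equation}
Induction over the layers gives three properties, which are all that we use about the architecture.
\begin{enumerate}[label=(P\arabic*),nosep]
\item $q$ and $G$ are bounded, continuous, and Lipschitz in $m$ for $|\cdot|_*$, and $q\ge c>0$. For a smooth transformer they have jointly continuous derivatives in $m$.
\item The component $G^{(\ell)}$ depends on $m$ only through $m^{(1)},\ldots,m^{(\ell-1)}$.
\item Along every token sequence,
\begin{align*}
z_{t+1}&=G(m_t,u_{t+1},\omega_{t+1})+O(1/t),\\
\Pr[x_{t+1}=a\mid x_{\le t}]&=q(a\mid m_t,u_t,\omega_t)+O(1/t).
\end{align*}
\end{enumerate}
Property (P2) holds because a layer computes its keys and values before it attends. Property (P3) holds because the caches read within $W$ positions of $t$ differ from $m_t$ by $O(1/t)$.

\subsection{Drift and Noise}

Write $ua$ for the window obtained from $u$ by dropping its first token and appending $a$. Let $Q_{m,\omega}(u,ua)=q(a\mid m,u,\omega)$ and $Q^{[j]}_{m,\omega}=Q_{m,\omega}\cdots Q_{m,\omega+(j-1)\theta}$. The entries of $Q^{[W]}_{m,\omega}$ are at least $c^W$, so these products contract row vectors of sum zero geometrically. Hence, as in \citet{blumer}, the rows of $Q^{[j]}_{m,\omega-j\theta}$ converge to a distribution $\pi_m(\omega)\ge c^W$, and
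\[
\pi_m(\omega)Q_{m,\omega}=\pi_m(\omega+\theta).
\]
Differences and derivatives of stochastic matrices have zero row sums. A change in the factor $j$ steps back is therefore damped geometrically in $j$, and $\pi$ inherits the regularity in (P1).

Let $f(m,u,\omega)$ be bounded, continuous, and Lipschitz in $m$, with values in a Hilbert space. Define its averages
\[
\tilde f(m,\omega)=\sum_u\pi_m(\omega)(u)f(m,u,\omega),\qquad
\bar f(m)=\int_{\mathbb T}\tilde f(m,\omega)\,d\omega.
\]
The \emph{mean-field map} is $\Gamma=\bar G$. It takes values in $\cM$, so $dm/ds=\Gamma(m)-m$ defines a semiflow $\phi_s$ on $\cM$. This is the ODE of \citet{blumer} in our coordinates.

To isolate the noise we solve a Poisson equation, as is usual in stochastic approximation \citep{bmp}. Let
\[
g(m,u,\omega)=\sum_{j\ge1}\bigl(\delta_u-\pi_m(\omega)\bigr)Q^{[j]}_{m,\omega}\,f(m,\cdot,\omega+j\theta).
\]
For some $\rho<1$, the $j$th term is $O(\rho^j)$ and has Lipschitz constant $O(j\rho^j)$. So $g$ is bounded, continuous, and Lipschitz in $m$. By construction,
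\begin{equation}\label{eq:zeta}
\zeta(m,u,\omega,a):=f(m,ua,\omega+\theta)-\tilde f(m,\omega+\theta)+g(m,ua,\omega+\theta)-g(m,u,\omega)
\end{equation}
has mean zero when $a\sim q(\cdot\mid m,u,\omega)$.

\begin{lemma}\label{lem:poisson}
There are uniformly bounded functions $\xi_p$ of $x_{\le p+1}$, with conditional mean zero whenever $x_{p+1}$ is sampled, such that along every token sequence and for $t\le r\le Kt$,
\[
\sum_{p=t}^{r-1}\bigl(f(m_p,u_{p+1},\omega_{p+1})-\tilde f(m_p,\omega_{p+1})\bigr)=\sum_{p=t}^{r-1}\xi_p+O_K(1).
\]
\end{lemma}
\begin{proof}
Let $\xi_p$ be $\zeta(m_p,u_p,\omega_p,x_{p+1})$ minus its mean under the true next token law. That mean is $O(1/p)$ by (P3). Now sum \eqref{eq:zeta}. The terms in $g$ telescope with errors $O(\|m_{p+1}-m_p\|)=O(1/p)$.
\end{proof}

From now on, $g$, $\zeta$, and $\xi$ refer to $f=G$, and $K\ge2$ is an integer. By (P3),
\begin{equation}\label{eq:sum}
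S_r=S_t+\sum_{p=t}^{r-1}\tilde G(m_p,\omega_{p+1})+\sum_{p=t}^{r-1}\xi_p+O_K(1),\qquad t\le r\le Kt.
\end{equation}
For two token sequences $x$ and $x'$, define their difference and their noise level by
\[
D_r=S_r-S'_r,\qquad
N_{t,K}=\sqrt t+\max_{r\le Kt}\Bigl\|\sum_{p=t}^{r-1}\xi_p\Bigr\|+\max_{r\le Kt}\Bigl\|\sum_{p=t}^{r-1}\xi'_p\Bigr\|.
\]
Gronwall's inequality applied to \eqref{eq:sum} gives
\begin{equation}\label{eq:gronwall}
\max_{t\le r\le Kt}\|D_r\|\le C_K\bigl(\|D_t\|+N_{t,K}\bigr).
\end{equation}
If each sequence is sampled after time $t$, then, however the two are coupled,
\begin{equation}\label{eq:noise}
\Pr\bigl[N_{t,K}>y\sqrt t\bigr]\le C_Ke^{-y^2/C_K}.
\end{equation}

\subsection{Linearization}

For a smooth transformer, let $J(m)$ be the derivative of $\Gamma$. Since $\|J(m)v\|\le C|v|_*$, it is a compact operator by \eqref{eq:compact}. Let $U_m(s',s)$ be the operator that maps $v(s)$ to $v(s')$ for solutions of
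\[
\frac{dv}{ds}=J(\phi_s m)\,v.
\]
It is invertible, and it differs from the identity by a compact operator.

\begin{lemma}\label{lem:linear}
Let the transformer be smooth and fix $K$. Consider a sequence of triples $(x,x',t)$ along which $t\to\infty$, $m_t\to m$, $m'_t\to m$, and $N_{t,K}=o(t)$. Put $s_r=\log(r/t)$. Then, uniformly for $t\le r\le Kt$, (i) $m_r=\phi_{s_r}m+o(1)$, and (ii)
\[
D_r=U_m(s_r,0)D_t+\sum_{p=t}^{r-1}U_m(s_r,s_p)(\xi_p-\xi'_p)+o\bigl(\|D_t\|+N_{t,K}\bigr).
\]
The sum has norm at most $C_KN_{t,K}$.
\end{lemma}
\begin{proof}
Cut $[t,Kt]$ into intervals of length $l=\lfloor t^{1/4}\rfloor$. On each interval, $m_p$ and $D_p/p$ vary by $O(l/t)$. The rotation by $\theta$ is uniquely ergodic on $\mathbb T$. So for a continuous function $F$ from $\cM\times\mathbb T$ to a Banach space, the average of $F(\cdot,\omega_p)$ over an interval converges uniformly to $\int F(\cdot,\omega)\,d\omega$.

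With $F=\tilde G$, equation \eqref{eq:sum} becomes $S_r=S_t+\sum_{p=t}^{r-1}\Gamma(S_p/p)+o(t)$. The sequence $r\,\phi_{s_r}m$ satisfies the same equation, so Gronwall's inequality gives (i).

Let $B=\|D_t\|+N_{t,K}$. By (i) and (P1),
\[
\tilde G(m_p,\omega_{p+1})-\tilde G(m'_p,\omega_{p+1})
=\bigl(\partial_m\tilde G(\phi_{s_p}m,\omega_{p+1})+o(1)\bigr)D_p/p.
\]
Average this with $F=\partial_m\tilde G$. By \eqref{eq:gronwall} the total error is $o(B)+O(l)$, which is $o(B)$ because $B\ge\sqrt t$. Thus
\[
D_r=D_t+\sum_{p=t}^{r-1}J(\phi_{s_p}m)D_p/p+\sum_{p=t}^{r-1}(\xi_p-\xi'_p)+o(B).
\]
Summation by parts bounds the sum in (ii) by $C_KN_{t,K}$. Since $U_m(s_{p+1},s_p)=\mathrm{Id}+J(\phi_{s_p}m)/p+o(1/p)$, the main term in (ii) also satisfies the last display. Gronwall's inequality gives (ii).
\end{proof}

\section{Upper Bound}\label{sec:upper}

In this section we bound the information that the past carries about the whole future. The first step is to show that the future cannot resolve $S_n$ more finely than $\sqrt n$.

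\subsection{Comparing Two Histories}

Nothing in this subsection requires smoothness. Part (i) of the next lemma is a version of the estimate of \citet{xiang}, with the distance between the caches in place of the prompt length.

\begin{lemma}\label{lem:kl}
(i) If $x$ and $x'$ agree after position $n$, then for all $r\ge n$,
\[
\|D_r\|\le C(1+\|D_n\|)\bigl(1+\log(r/n)\bigr)^L.
\]
(ii) For any two prompts of length $n$, the relative entropy between the two laws of $x_{>n}$ is at most $C(1+\|D_n\|^2/n)$.
\end{lemma}
\begin{proof}
For $p\ge n+W$ the two windows agree, so (P1)--(P3) give
\[
\bigl\|D^{(\ell)}_{p+1}-D^{(\ell)}_p\bigr\|\le\frac Cp\Bigl(1+\sum_{j<\ell}\|D^{(j)}_p\|\Bigr).
\]
The first $W$ steps change $D$ by $O(1)$. By induction on $\ell$, the bound in (i) holds for $D_r^{(\ell)}$ with exponent $\ell$.

Along any common continuation, the two next token laws at time $r\ge n+W$ differ by $O((1+\|D_r\|)/r)$. Both are bounded below, so their relative entropy is at most a constant times the square of this. The first $W$ steps contribute $O(1)$. Since $\sum_{r\ge n}(1+\log(r/n))^{2L}/r^2=O(1/n)$, the chain rule gives (ii).
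\end{proof}

\begin{corollary}\label{cor:code}
Let $x_{\le n}$ be a random prompt with any law, and let $Z$ be a function of it. Then
\[
I(x_{\le n};x_{>n})\le H(Z)+C\Bigl(1+\frac1n\,\E\bigl\|S_n-\E[S_n\mid Z]\bigr\|^2\Bigr).
\]
\end{corollary}
\begin{proof}
The left side is at most $H(Z)+I(x_{\le n};x_{>n}\mid Z)$. By convexity, the last term is at most the mean relative entropy between the futures of two prompts drawn independently given $Z$. Apply Lemma~\ref{lem:kl}(ii).
\end{proof}

Consider a run from a history $w$ of length $t$. For $r\le2t$ the variance of $S_r$ is $O(t)$, by \eqref{eq:gronwall} and \eqref{eq:noise} applied to two independent runs. Corollary~\ref{cor:code} with constant $Z$ gives $I(x_{(t,r]};x_{>r})\le C$. By the chain rule, for every $r\ge t$,
\begin{equation}\label{eq:crude}
I(x_{(t,r]};x_{>r})\le C\bigl(1+\log(r/t)\bigr).
\end{equation}

This lets us work one block at a time. For a run from $w$, let
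\[
i_K(w)=I(x_{(t,Kt]};\cT),\qquad i^+_K(w)=I(x_{(t,Kt]};x_{>Kt}).
\]
Then $i_K\le i_K^+\le C\log K$. Return to the run from the fixed prompt. Choose $t$ uniformly from the powers of two in $[1,n]$, independently of the run, and let $w=x_{\le t}$. For a fixed power of two $K$, as $n\to\infty$,
\begin{equation}\label{eq:blocks}
\frac{I(x_{\le n};\cT)}{\log n}=\frac{\E\, i_K(w)}{\log K}+o(1),\qquad
\frac{I(x_{\le n};x_{>n})}{\log n}\le\frac{\E\, i^+_K(w)}{\log K}+o(1).
\end{equation}
To see this, apply the chain rule along the times $2^j,2^jK,2^jK^2,\ldots$ and average over $0\le j<\log_2K$. The incomplete blocks at the two ends contribute $O_K(1)$ by \eqref{eq:crude}.

\subsection{Lyapunov Exponents}

From here to the end of Section~\ref{sec:formula} the transformer is smooth. Let $\mu_n$ be the law of $m_t$ at the random time $t$ above. Since $\cM$ is compact, every subsequence of $(\mu_n)$ has a weak limit point. Fix a subsequence along which $\mu_n\to\mu$. By Skorokhod's theorem we may realize the random histories $w$, one for each $n$, on a common space so that
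\begin{equation}\label{eq:skorokhod}
t\to\infty\quad\text{and}\quad m_t\to m\quad\text{a.s.},\qquad m\sim\mu.
\end{equation}
By Lemma~\ref{lem:linear}(i) and \eqref{eq:noise}, $m_{2t}-\phi_{\log2}m_t\to0$ in probability. Hence $\mu$ is invariant under $\phi_{\log2}$. This map is injective, so it is a homeomorphism of the support of $\mu$, and there $\phi_s$ and $U_m$ are defined for all real times.

We apply the multiplicative ergodic theorem for quasi-compact cocycles \citep{thieullen,lianlu}. Since $U_m$ is a compact perturbation of the identity, its positive Lyapunov exponents are isolated and have finite multiplicity. Let $\chi_1>\chi_2>\cdots$ be the finitely many that are at least $\frac12$. For $\mu$-almost every $m$ there is a measurable invariant splitting $\cH=E_1\oplus E_2\oplus\cdots\oplus F$, with each $E_j$ finite-dimensional, whose projections satisfy
\begin{equation}\label{eq:oseledets}
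\lim_{s\to\pm\infty}\frac1s\log\|\Pi_jU_m(0,-s)\|=\chi_j,\qquad
\limsup_{s\to+\infty}\frac1s\log\|\Pi_FU_m(0,-s)\|<\frac12.
\end{equation}
(The usual statement gives these rates for the restrictions of $U$ to the invariant subspaces, and shows that the projections grow subexponentially along orbits. For $F$, Kingman's theorem gives the same rate along the backward orbit as along the forward one.)

We call such points \emph{regular}. List the $\chi_j$ with multiplicities $\dim E_j$ as $\lambda_1\ge\cdots\ge\lambda_k$, where $k=k(m)\ge0$, and define
\[
h(m)=\sum_{i=1}^k\Bigl(\lambda_i-\frac12\Bigr).
\]
At a fixed point, the $\lambda_i$ are real parts of eigenvalues of $J(m)$, counted with algebraic multiplicity. On a periodic orbit they are real parts of Floquet exponents. Since $U_m(s,0)=e^s\partial_m\phi_s$, each $\lambda_i$ exceeds the corresponding exponent of the ODE by $1$.

\begin{lemma}\label{lem:blockupper}
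For every regular point $\hat m$ and $\eps>0$ there is a finite $R=R(\hat m,\eps)$ with the following property. For every $K$, and every sequence of histories with $t\to\infty$, $m_t\to m$, and $\phi_{\log K}m=\hat m$,
\[
\limsup i^+_K(w)\le\bigl(h(\hat m)+\eps\bigr)\log K+R.
\]
\end{lemma}
\begin{proof}
For a run from $w$, let $Y=(S_{Kt}-\E S_{Kt})/\sqrt{Kt}$. Apply Lemma~\ref{lem:linear}(ii) to two independent runs from $w$, so that $D_t=0$. The error is uniformly $o(N_{t,K})$ on the event $N_{t,K}\le t^{3/4}$, and it is always $O(N_{t,K})$. By \eqref{eq:noise} it is $o(\sqrt t)$ in $L^2$. Martingale differences are orthogonal, so for every bounded operator $A$,
\begin{equation}\label{eq:variance}
\limsup\E\|AY\|^2\le C\int_0^{\log K}e^{-s}\|AU_{\hat m}(0,-s)\|^2\,ds,
\end{equation}
with $C$ independent of $K$.

Take the splitting at $\hat m$, and apply Gram--Schmidt to bases of $E_1,E_2,\ldots$ in this order. Call the result $e_1,\ldots,e_k$, and let $P$ be the orthogonal projection onto its span. If $e_i$ comes from $E_j$, it is orthogonal to $E_1,\ldots,E_{j-1}$. So $\|U_{\hat m}(0,-s)^*e_i\|$ has growth rate at most $\lambda_i$, by \eqref{eq:oseledets}. Also $\mathrm{Id}-P=(\mathrm{Id}-P)\Pi_F$. Hence, for any $\delta>0$, \eqref{eq:variance} gives
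\[
\limsup\E\langle e_i,Y\rangle^2\le R'K^{2\lambda_i-1+2\delta},\qquad
\limsup\E\|Y-PY\|^2\le R',
\]
where $R'$ depends only on $\hat m$ and $\delta$.

Let $Z_i=\lfloor\langle e_i,Y\rangle\rfloor$. Then $\limsup H(Z)\le(h(\hat m)+k\delta)\log K+R''$, with $R''$ independent of $K$. Moreover,
\[
\E\|Y-\E[Y\mid Z]\|^2\le\E\Bigl\|Y-\sum_iZ_ie_i\Bigr\|^2\le k+\E\|Y-PY\|^2.
\]
Take $k\delta\le\eps$ and apply Corollary~\ref{cor:code} at time $Kt$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every smooth transformer, temperature, and prompt, along any subsequence with $\mu_n\to\mu$,
\[
\limsup\frac{I(x_{\le n};x_{>n})}{\log n}\le\int h\,d\mu.
\]
\end{theorem}
\begin{proof}
Let $K$ be a power of two. In \eqref{eq:skorokhod}, the point $\hat m=\phi_{\log K}m$ also has law $\mu$. By \eqref{eq:blocks}, Lemma~\ref{lem:blockupper}, and the reverse Fatou lemma, the left side is at most
\[
\int\min\Bigl\{C,\;h(\hat m)+\eps+\frac{R(\hat m,\eps)}{\log K}\Bigr\}\,d\mu(\hat m).
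\]
Let $K\to\infty$ and then $\eps\to0$.
\end{proof}

\section{The Entropy Formula}\label{sec:formula}

We now show that this information reaches the tail. For two runs from a history of length $t$, consider the event
\[
\cE=\bigl\{\|D_{Kt}\|\le K^{1/2+\eps}\sqrt t\bigr\}.
\]
We show that $\cE$ has probability at most about $K^{-h}$ if the runs are independent, and probability close to one if they share their distant future.

\subsection{Independent Runs}

Let $\Xi_0(m,u,\omega)=\sum_aq(a\mid m,u,\omega)\,\zeta\otimes\zeta$, viewed as a Hilbert--Schmidt operator. Its average $\Xi(m)=\bar\Xi_0(m)$ is the covariance of the noise. This covariance can be very degenerate. However, a direction that receives no noise also receives no feedback through the tokens.

\begin{lemma}\label{lem:response}
Let $m\in\cM$ and $\alpha\in\cH_1\oplus\cdots\oplus\cH_\ell$. If $\langle\alpha,\Xi(m)\alpha\rangle=0$, then $J(m)^*\alpha\in\cH_1\oplus\cdots\oplus\cH_{\ell-1}$.
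\end{lemma}
\begin{proof}
The weights $\pi$ and $q$ are positive and $\zeta$ is continuous, so $\langle\alpha,\zeta(m,u,\omega,a)\rangle=0$ for all $u,\omega,a$. Let $m'\in\cO$ agree with $m$ in the layers below $\ell$. By (P2) and \eqref{eq:zeta},
\begin{align*}
\langle\alpha,G(m',ua,\omega+\theta)\rangle&=\langle\alpha,G(m,ua,\omega+\theta)\rangle\\
&=\bigl\langle\alpha,\tilde G(m,\omega+\theta)+g(m,u,\omega)-g(m,ua,\omega+\theta)\bigr\rangle.
\end{align*}
Average this with $\omega$ uniform, $u\sim\pi_{m'}(\omega)$, and $a\sim q(\cdot\mid m',u,\omega)$. The pairs $(u,\omega)$ and $(ua,\omega+\theta)$ have the same law, so the terms in $g$ cancel. This leaves $\langle\alpha,\Gamma(m')\rangle=\langle\alpha,\Gamma(m)\rangle$. Hence $\langle\alpha,J(m)v\rangle=0$ for every $v\in\cH_\ell\oplus\cdots\oplus\cH_L$.
\end{proof}

Let $p(w)$ be the probability of $\cE$ for two independent runs from $w$.

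\begin{lemma}\label{lem:smallball}
For every regular point $m$ and $\eps>0$ there is a finite $R$ such that, for all large $K$ and every sequence of histories with $t\to\infty$ and $m_t\to m$,
\[
\limsup p(w)\le R\,K^{-h(m)+2k(m)\eps}.
\]
\end{lemma}
\begin{proof}
We may assume $h(m)>0$. Let $\Pi$ be the sum of the $\Pi_j$ with $\chi_j>\frac12$, and let $E$ be its range. Define $A(s)=\Pi U_m(0,s):\cH\to E$. By \eqref{eq:oseledets}, $\|A(s)\|\to0$ as $s\to+\infty$. By Lemma~\ref{lem:linear}(ii),
\[
X:=\frac{A(\log K)D_{Kt}}{\sqrt t}=\frac1{\sqrt t}\sum_{r=t}^{Kt-1}A(s_r)(\xi_r-\xi'_r)+o(1)
\]
in probability.

The conditional covariance of $\xi_r$ is $\Xi_0(m_r,u_r,\omega_r)+O(1/r)$. Apply Lemma~\ref{lem:poisson} with $f=\Xi_0$, and average over the phases as in Lemma~\ref{lem:linear}. For $1\le y\le K$ this gives
\[
\frac1t\sum_{t\le r<yt}\Xi_0(m_r,u_r,\omega_r)\longrightarrow\int_0^{\log y}e^s\,\Xi(\phi_sm)\,ds
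\]
in probability. By the martingale central limit theorem, $X$ converges in law to a centered Gaussian on $E$ with covariance
\begin{equation}\label{eq:gramian}
2\int_0^{\log K}e^sA(s)\,\Xi(\phi_sm)\,A(s)^*\,ds.
\end{equation}

We claim that \eqref{eq:gramian} is positive definite for large $K$. Its kernel decreases with $K$. So if the claim fails, there is a nonzero $v\in E$ such that $\alpha(s)=A(s)^*v$ satisfies $\langle\alpha(s),\Xi(\phi_sm)\alpha(s)\rangle=0$ for all $s\ge0$. We have
\[
\alpha(0)\ne0,\qquad\frac{d\alpha}{ds}=-J(\phi_sm)^*\alpha,\qquad\alpha(s)\to0.
\]
Let $\ell$ be the highest layer in which $\alpha$ does not vanish identically on $[0,\infty)$. By Lemma~\ref{lem:response}, $\alpha^{(\ell)}$ has derivative zero. It is therefore a nonzero constant, which contradicts $\alpha(s)\to0$.

Since \eqref{eq:gramian} increases with $K$, the Gaussian density is bounded uniformly for large $K$. On $\cE$, \eqref{eq:oseledets} gives $\|\Pi_jX\|\le R'K^{1/2-\chi_j+2\eps}$ whenever $\chi_j>\frac12$. These inequalities define a closed subset of $E$ with volume $O(K^{-h(m)+2k(m)\eps})$, and the lemma follows.
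\end{proof}

\subsection{Runs with a Common Future}

Two runs with the same distant future could be far apart at earlier times if the ODE brings distinct orbits together quickly. The following definition excludes this. A compact set $\Lambda\subset\cM$ is \emph{tame} if it satisfies two conditions.
\begin{enumerate}[label=(T\arabic*),nosep]
\item For some $\beta\in(0,\frac12)$, no two distinct points $m,m'\in\Lambda$ satisfy $\|\phi_sm-\phi_sm'\|=O(e^{-\beta s})$ as $s\to\infty$.
\item There are numbers $b>\frac12$, arbitrarily close to $\frac12$, each with an integer $\kappa\ge2$ such that for all $m\in\Lambda$ and $v\in\cH$, the vectors $v_i=\kappa^{-bi}U_m(i\log\kappa,0)v$ satisfy
\[
3\|v_1\|\le\max\{\|v_0\|,\|v_2\|\}.
\]
\end{enumerate}
The inequality in (T2) holds for large $\kappa$ whenever $e^{-bs}U_m(s,0)$ has an exponential dichotomy over $\Lambda$. Indeed, for some $\gamma>0$ the stable part of $v_1$ is then $O(\kappa^{-\gamma}\|v_0\|)$ and the unstable part is $O(\kappa^{-\gamma}\|v_2\|)$.

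\emph{Every fixed point and every periodic orbit is tame.} Condition (T1) holds because the distance between two distinct solutions on the orbit is positive and periodic. For (T2), the operator $U_m$ over one period is a compact perturbation of the identity. So there is a dichotomy for all but finitely many $b>\frac12$.

\begin{lemma}\label{lem:rigid}
Let $\Lambda$ be tame and $\eps>0$. There are $b\in(\frac12,\frac12+\eps)$, an integer $\kappa\ge2$, constants $t_*$ and $C_*$, and an open neighborhood $\cV$ of $\Lambda$ with the following property. Let $x$ and $x'$ agree up to a time $t\ge t_*$, and agree again from some time on. Put $t_i=\kappa^it$ and $N_i=N_{t_i,\kappa^2}$. If $m_{t_i},m'_{t_i}\in\cV$ and $N_i\le t_i^b$ for all $i\ge0$, then
\[
\|D_r\|\le C_*\,(r/t)^b\,\sup_{i\ge0}\kappa^{-bi}N_i\qquad\text{for all }r\ge t.
\]
\end{lemma}
\begin{proof}
Take $b$ and $\kappa$ from (T2) with $b<\min\{\frac12+\eps,1-\beta\}$. Write
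\[
d_i=\kappa^{-bi}\|D_{t_i}\|,\qquad
\nu_i=\kappa^{-bi}N_i\le t^b,\qquad
\Delta_i=\|m_{t_i}-m'_{t_i}\|=\kappa^{-(1-b)i}d_i/t.
\]
We have $d_0=0$, and $d_i\to0$ by Lemma~\ref{lem:kl}(i).

(i) \textit{A local inequality.} There are $\rho>0$ and $C_1$ such that
\begin{equation}\label{eq:three}
2d_{i+1}\le\max\{d_i,d_{i+2}\}+C_1\nu_i
\end{equation}
whenever $t_i\ge1/\rho$, $\operatorname{dist}(m_{t_i},\Lambda)\le\rho$, and $\Delta_i\le\rho$. Otherwise there are counterexamples with $\rho\to0$, and along a subsequence $m_{t_i}$ and $m'_{t_i}$ converge to the same point $m\in\Lambda$. Apply Lemma~\ref{lem:linear}(ii) with $K=\kappa^2$, and take $v=\kappa^{-bi}D_{t_i}$ in (T2). Eventually
\[
\bigl|d_{i+j}-\|v_j\|\bigr|\le d_i/8+C_\kappa\nu_i,\qquad j=1,2.
\]
Hence $3d_{i+1}\le\frac32\max\{d_i,d_{i+2}\}+4C_\kappa\nu_i$. This gives \eqref{eq:three} with $C_1=3C_\kappa$, a contradiction.

If \eqref{eq:three} holds for all $i\ge j$, then
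\begin{equation}\label{eq:maxprinciple}
\sup_{i\ge j}d_i\le\max\Bigl\{d_j,\;C_1\sup_i\nu_i\Bigr\}.
\end{equation}
Indeed, the supremum is attained because $d_i\to0$. If it is attained at an index $i+1>j$, then \eqref{eq:three} bounds it by $C_1\nu_i$.

(ii) \textit{The runs stay close.} We claim that $\Delta_i\le\rho$ for all $i$, provided that $\cV$ is small enough and $t_*$ is large enough. Otherwise there are counterexamples with $t\to\infty$ and $\cV$ shrinking to $\Lambda$. Since $\Delta_i\to0$, each has a last index $j$ with $\Delta_j>\rho$. Apply \eqref{eq:maxprinciple} from the index $j+1$. Once $C_1t^b\le\rho t$, it gives $d_i\le\rho t\kappa^{(1-b)(j+1)}$ for $i>j$. That is,
\[
\Delta_{j+1+i}\le\rho\,\kappa^{-(1-b)i},\qquad i\ge0.
\]
Along a subsequence, $m_{t_j}\to m\in\Lambda$ and $m'_{t_j}\to m'\in\Lambda$, with $\|m-m'\|\ge\rho$. Apply Lemma~\ref{lem:linear}(i) repeatedly to each sequence, paired with itself. For each fixed $i$, $\Delta_{j+i}$ converges to $\|\phi_{i\log\kappa}m-\phi_{i\log\kappa}m'\|$. Hence $\|\phi_sm-\phi_sm'\|=O(e^{-(1-b)s})$, which contradicts (T1).

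Now \eqref{eq:maxprinciple} applies with $j=0$ and gives $d_i\le C_1\sup_l\nu_l$ for all $i$. The times between $t_i$ and $t_{i+1}$ are covered by \eqref{eq:gronwall}.
\end{proof}

\subsection{Permanent Memory}

We can now prove the main result. The \emph{limit set} of a run is the set of accumulation points of $(m_t)$.

\begin{theorem}\label{thm:formula}
Consider a smooth transformer, at any temperature and from any prompt, whose limit set is almost surely tame. Along any subsequence with $\mu_n\to\mu$,
\[
\lim\frac{I(x_{\le n};\cT)}{\log n}=\lim\frac{I(x_{\le n};x_{>n})}{\log n}=\int\sum_i\Bigl(\lambda_i(m)-\frac12\Bigr)^+d\mu(m).
\]
\end{theorem}
\begin{proof}
Since $I(x_{\le n};\cT)\le I(x_{\le n};x_{>n})$, Theorem~\ref{thm:upper} leaves only the lower bound on $I(x_{\le n};\cT)$. Fix $\eps>0$, and let $K$, $t$, and $w=x_{\le t}$ be as in \eqref{eq:blocks}. For $n'>Kn$, let $x'$ be a copy of $x$ that is conditionally independent of $x$ given $(w,x_{>n'})$. Given $w$, the sequence $x'$ is again a run from $w$. It has the same limit set as $x$, by Lemma~\ref{lem:kl}(i). We first show that for this pair,
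\begin{equation}\label{eq:likely}
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{n'}\Pr[\cE^c]=0.
\end{equation}

Lemma~\ref{lem:rigid} assigns a neighborhood $\cV$ to each tame set. The compact subsets of a given $\cV$ form an open family in the Hausdorff metric, and this metric is separable. So countably many of these neighborhoods suffice to contain every tame set. Given $\delta>0$, choose finitely many such that the limit set lies in one of them with probability at least $1-\delta$.

Fix one of them, with its constants. The probability that the limit set of $x$ lies in $\cV$ while $m_r\notin\cV$ for some $r\ge t$ tends to zero as $t\to\infty$. This probability is the same for $x'$. By \eqref{eq:noise}, conditionally on $t$ and uniformly in $n'$,
\[
\sum_i\Pr[N_i>t_i^b]\to0,\qquad
\E\sup_i(\kappa^{-bi}N_i)^2\le C_\kappa\, t\sum_i\kappa^{(1-2b)i}=O(t).
\]
By Lemma~\ref{lem:rigid} and Chebyshev's inequality, the probability that the limit set lies in $\cV$ and $\cE$ fails is $O(K^{2b-1-2\eps})+o(1)$ as $n\to\infty$. The exponent of $K$ is negative and $\delta$ is arbitrary, so \eqref{eq:likely} follows.

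Now condition on $w$. The blocks $x_{(t,Kt]}$ and $x'_{(t,Kt]}$ are independent given $x_{>n'}$. The event $\cE$ depends only on these blocks, and it has probability $p(w)$ under the product of their laws. Two applications of the data processing inequality give
\[
I(x_{(t,Kt]};x_{>n'})\ge I(x_{(t,Kt]};x'_{(t,Kt]})\ge\Pr[\cE\mid w]\log\frac1{p(w)}-\log2.
\]
Fix $h_0>0$. Divide by $\log K$, average over $w$, and let $n'\to\infty$. This gives
\[
\frac{\E\,i_K(w)}{\log K}\ge\E\min\Bigl\{h_0,\frac{\log(1/p(w))}{\log K}\Bigr\}-h_0\sup_{n'}\Pr[\cE^c]-\frac{\log2}{\log K}.
\]
Let $n\to\infty$ and then $K\to\infty$. By \eqref{eq:blocks}, \eqref{eq:skorokhod}, \eqref{eq:likely}, Lemma~\ref{lem:smallball}, and Fatou's lemma,
\[
\liminf\frac{I(x_{\le n};\cT)}{\log n}\ge\int\min\bigl\{h_0,\,(h(m)-2k(m)\eps)^+\bigr\}\,d\mu(m).
\]
Finally let $\eps\to0$ and $h_0\to\infty$.
\end{proof}

\begin{corollary}\label{cor:formula}
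Suppose that the limit set $\Lambda$ of a smooth transformer is almost surely a fixed point or a periodic orbit, possibly a random one. Let $h(\Lambda)$ be the constant value of $h$ on it. Then $I(x_{\le n};\cT)$ and $I(x_{\le n};x_{>n})$ both equal $(\E\,h(\Lambda)+o(1))\log n$. In particular, \eqref{eq:intro} holds whenever the cache converges almost surely.
\end{corollary}
\begin{proof}
Every subsequence has a further subsequence along which the pair $(m_t,\Lambda)$ converges in law, say to $(m,\Lambda')$. Here $\Lambda'$ has the law of $\Lambda$. Also $m\in\Lambda'$, because $\operatorname{dist}(m_t,\Lambda)\to0$ in probability. So $\int h\,d\mu=\E\,h(\Lambda)$ for every limit point $\mu$, and Theorem~\ref{thm:formula} applies. For the last statement, a limit of the cache is almost surely a fixed point, by Lemma~\ref{lem:linear}(i), \eqref{eq:noise}, and the Borel--Cantelli lemma.
\end{proof}

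On a nonconstant periodic orbit, $e^s\frac{d}{ds}\phi_sm$ solves the linearized equation, so one exponent equals $1$. A model whose cache approaches a cycle therefore retains at least $(\frac12-o(1))\log n$ nats forever.

\section{Prompts}\label{sec:prompts}

So far the first $n$ tokens were written by the model. We now ask what survives of a prompt that is supplied to it.

\subsection{The Threshold for Forgetting}

When $h=0$, the entropy formula gives a permanent memory of $o(\log n)$. The next lemma lets us show that it is exactly zero.

\begin{lemma}\label{lem:zeroone}
Let $x$ and $x'$ be independent runs from any two prompts, and let $\mathcal A$ be a tail event. Fix $K$, $C_1$, and a norm equivalent to that of $\cH$. Put $d_i=K^{-i/2}\|D_{K^i}\|$ and $\nu_i=K^{-i/2}N_{K^i,K}$. Almost surely, if
\begin{equation}\label{eq:halving}
d_{i+1}\le d_i/2+C_1\nu_i\qquad\text{for all large }i,
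\end{equation}
then $\mathcal A$ contains both runs or neither.
\end{lemma}
\begin{proof}
Under \eqref{eq:halving}, $d_i\le o(1)+C_1\sum_{j<i}2^{j+1-i}\nu_j$. The sum has bounded mean by \eqref{eq:noise}, so its lower limit is almost surely finite by Fatou's lemma. Thus $\|D_t\|/\sqrt t$ is bounded along a sequence of times. Along these times, the conditional laws of $x_{>t}$ and $x'_{>t}$ have bounded relative entropy, by Lemma~\ref{lem:kl}(ii). By L\'evy's zero--one law, the probabilities that they give to $\mathcal A$ converge to $\mathbf 1_{\mathcal A}(x)$ and $\mathbf 1_{\mathcal A}(x')$. If these limits differed, the relative entropy would diverge.
\end{proof}

\begin{theorem}\label{thm:forget}
(i) Every transformer, smooth or not, forgets at all sufficiently high temperatures.

(ii) Suppose that the cache of a smooth transformer converges almost surely to the same point $m^*$ from every prompt. Let $\lambda$ be the largest real part in the spectrum of $J(m^*)$. If $\lambda<\frac12$, the transformer forgets. If $\lambda>\frac12$, then for every $\eps>0$ there are two prompts whose laws of $x_{>n}$ are at total variation distance at least $1-\eps$ for all $n$.
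\end{theorem}
\begin{proof}
Suppose that \eqref{eq:halving} holds almost surely. By Lemma~\ref{lem:zeroone}, every tail event has the same probability from the two prompts. Hence the distance between the laws of $x_{>n}$ tends to zero.

(i) We use the weighted norm $\sum_\ell\delta^\ell\|v^{(\ell)}\|$ of \citet{blumer}. The map $G$ does not depend on $\tau$, and by (P2) its Lipschitz constant in this norm is $O(\delta)$. For $\tau\ge1$, the lower bound $c$ is uniform and the Lipschitz constant of $q$ is $O_\delta(1/\tau)$. The same is then true of the Lipschitz constant of $\pi$. Choosing $\delta$ small and then $\tau$ large makes $\tilde G$ Lipschitz with constant $\frac14$. By \eqref{eq:sum} and Gronwall's inequality,
\[
\|D_{Kt}\|\le(eK)^{1/4}\bigl(\|D_t\|+C_KN_{t,K}\bigr).
\]
For $K=64$ we have $(eK)^{1/4}\le\sqrt K/2$, so \eqref{eq:halving} holds.

(ii) If $\lambda<\frac12$, choose $K$ with $\|U_{m^*}(\log K,0)\|\le\sqrt K/4$. Almost surely $N_{t,K}=o(t)$. So Lemma~\ref{lem:linear}(ii) gives \eqref{eq:halving} whenever both caches converge to $m^*$.

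If $\lambda>\frac12$, then $I(x_{\le n};\cT)\to\infty$ by Corollary~\ref{cor:formula}. Hence some tail event has probability strictly between $0$ and $1$. By L\'evy's law there are two histories given which its probability is above $1-\eps/2$ and below $\eps/2$. Use them as prompts.
\end{proof}

\subsection{Capacity}

An arbitrary prompt can set many more coordinates of the cache than sampling does. However, all but finitely many of them are diluted faster than the noise shrinks.

\begin{theorem}\label{thm:capacity}
For every transformer, smooth or not, and every temperature, there is a constant $C$ such that every random prompt of length $n\ge2$ satisfies
\[
I(x_{\le n};\cT)\le I(x_{\le n};x_{>n^3})\le C\log n.
\]
\end{theorem}
\begin{proof}
For $m\in\cM$, let $y_t=m$ and $(p+1)y_{p+1}=py_p+\tilde G(y_p,\omega_{p+1})$, and put $\Psi_t(m)=y_{16t}$. By \eqref{eq:sum}, \eqref{eq:noise}, and Gronwall's inequality, $m_{16t}-\Psi_t(m_t)$ is $O(t^{-1/2})$ in $L^2$ for $t\ge n$. Gronwall's inequality for the seminorm $|\cdot|_*$ gives $|y_p-y'_p|_*\le C|m-m'|_*$. So by (P1) and \eqref{eq:compact}, there is a finite-rank projection $P$, independent of $t$, such that
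\[
\|\Psi_t(m)-\Psi_t(m')\|\le\tfrac1{16}\|m-m'\|+C|m-m'|_*\le\tfrac1{10}\|m-m'\|+C\|P(m-m')\|.
\]

Let $t_j=16^jn$. Define inductively $Y_j=m_{t_j}-\E[m_{t_j}\mid Z_{<j}]$, where $Z_j$ lists the integer parts of the coordinates of $8^jPY_j$ in an orthonormal basis. Let $\sigma_j^2=\E\|Y_j\|^2$. The point $c_j=\E[m_{t_j}\mid Z_{\le j}]$ lies in $\cM$ and satisfies
\[
\E\|m_{t_j}-c_j\|^2\le\sigma_j^2,\qquad\|P(m_{t_j}-c_j)\|\le C8^{-j}.
\]
Predicting $m_{t_{j+1}}$ by $\Psi_{t_j}(c_j)$ therefore gives
\[
\sigma_{j+1}\le\sigma_j/10+C8^{-j}+Ct_j^{-1/2}.
\]
Let $j_*=\lfloor\frac12\log_2n\rfloor$. For $j\le j_*$ we have $t_j^{-1/2}\le8^{-j}$. Since $\sigma_0\le C$, it follows that $\sigma_j\le C8^{-j}$ and $H(Z_j)\le C$ in this range. Finally, $t_{j_*}\le n^3$ and $t_{j_*}\sigma_{j_*}^2\le Cn4^{-j_*}=O(1)$. Corollary~\ref{cor:code} at time $t_{j_*}$, with $Z=Z_{<j_*}$, completes the proof.
\end{proof}

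By Corollary~\ref{cor:formula}, the order $\log n$ is attained whenever $\E\,h(\Lambda)>0$.

\section{Examples}\label{sec:examples}

For one NoPE layer, $m_t$ is a linear function of the token frequencies $P_t$. The ODE becomes $dP/ds=\pi^*(P)-P$, where $\pi^*(P)$ is the stationary law of the frozen chain. The operator $J$ and the Jacobian of $\pi^*$ are products of the same two maps in opposite orders, so they have the same nonzero eigenvalues. The first two examples below are those of \citet{blumer}.

\paragraph{Two tokens.}
With $y=2P(1)-1$, the ODE is $dy/ds=\tanh(ay/\tau)-y$. For $\tau\ge a$ the limit is $0$, with $\lambda=a/\tau$. For $\tau<a$ the point $0$ is unstable and is almost surely avoided \citep[Section~9]{benaim}. The limit is then one of two points $\pm y_*$, both with
\[
\lambda=\frac a\tau(1-y_*^2)=\frac{v}{\sinh v},\qquad v=\frac{2ay_*}{\tau}.
\]
This equals $\frac12$ at a unique temperature $\tau_1\approx0.73\,a$. In all cases $I(x_{\le n};\cT)=((\lambda-\frac12)^++o(1))\log n$, and there are four regimes.
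\begin{enumerate}[nosep]
\item For $\tau>2a$, the model forgets every prompt.
\item For $a\le\tau<2a$, the limit is unique, but the permanent memory is asymptotic to $(a/\tau-\frac12)\log n$.
\item For $\tau_1<\tau<a$, there are two limits, and the permanent memory is still unbounded.
\item For $\tau<\tau_1$, only the sign of the limit survives. Indeed, by the proof of Theorem~\ref{thm:forget}(ii), independent runs with the same limit almost surely agree on any given tail event.
\end{enumerate}
So permanent memory is not monotone in the temperature. It peaks at the bifurcation, and it is at most one bit at low temperature.

\paragraph{Three tokens.}
Here $\pi^*_i(P)\propto e^{-cP(i+1)}$ with $c>6$. \citet{blumer} show that the only fixed point is a source and that $P_t$ almost surely does not converge to it. The limit set is connected and internally chain recurrent. In the plane, such a set consists of equilibria, periodic orbits, and cycles of orbits joining equilibria, provided that equilibria are isolated \citep{benaimhirsch}. So here it is a union of periodic orbits.

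These orbits are isolated. By analyticity of the return map, the non-isolated periodic orbits fill a bounded open set. If that set were nonempty, its boundary would be invariant and would miss the source. By Poincar\'e--Bendixson, the boundary would then contain a non-isolated periodic orbit, which is impossible for the boundary of that open set. Thus the limit set is a single cycle, and Corollary~\ref{cor:formula} applies with $h\ge\frac12$.

\paragraph{Fast chaos.}
Theorem~\ref{thm:formula} is false without a condition on the limit set. Take one layer of uniform attention with one-hot values, followed by a smooth position-wise map. The next token law can then be any positive smooth function $q(P)$. The token counts determine the law of the future, so $I(x_{\le n};x_{>n})\le|\Sigma|\log(n+1)$.

On a small ball, $q(P)-P$ can be a rescaled copy of any smooth vector field, and rescaling space does not change exponents. For $|\Sigma|$ large enough, choose a field with an attracting submanifold that carries an Anosov flow. Speed it up until its expansion rate exceeds $3|\Sigma|$. From a suitable long prompt, the run approaches this attractor with probability at least $\frac12$ \citep[Section~7]{benaim}. Then $\int h\,d\mu>|\Sigma|$, and the inequality in Theorem~\ref{thm:upper} is strict.

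\section{Related Work}

\paragraph{Long generation and forgetting.}
The model class, the frozen cache, the ODE, and the use of the triangular dependence between layers are due to \citet{blumer}. \citet{hahn} bounded the influence of a single token on a softmax transformer. \citet{xiang} proved that two prompts followed by the \emph{same} continuation give hidden states that differ by $O((\log t)^{L-1}/t)$. These bounds hold the intervening text fixed, whereas the memory we compute is carried by that text. \citet{yellin} consider finite context windows, where generation is an ergodic Markov chain, and measure how long information survives in trained models. Writing attention as a ratio of linear functions of a summed feature vector is familiar from \citet{katharopoulos}.

\paragraph{Urns and reinforcement.}
The change in fluctuations at the eigenvalue $\frac12$ is classical for branching processes and urns \citep{kestenstigum,freedman,athreyakarlin,janson}. It also appears in the elephant random walk \citep{schutz} and in the correlations of nonlinear urns \citep{mori}. Boundaries and tail fields of two-color urns were studied by \citet{blackwell} and \citet{freedman}. We do not know of an earlier formula for the mutual information with the tail in terms of Lyapunov exponents, even for finite-dimensional stochastic approximation.

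\paragraph{Predictive information.}
The quantity $I(x_{\le n};x_{>n})$ is the predictive information of \citet{bialek}. For a smooth mixture over a $k$-parameter i.i.d.\ family it grows like $\frac k2\log n$ \citep{clarke}. In \eqref{eq:intro} this corresponds to a $k$-dimensional family of fixed points, with $k$ eigenvalues equal to $1$. Eigenvalues between $\frac12$ and $1$ count as fractions of a parameter.

\paragraph{Entropy and dynamics.}
Theorems~\ref{thm:upper} and~\ref{thm:formula} are modeled on \citet{ruelle} and \citet{pesin}, though we do not use their results. Mutual information with the tail is a basic tool for random walks on groups \citep{kaimanovich}. Three-point inequalities like (T2) are a standard device in geometric analysis \citep{simon}. The proof of Theorem~\ref{thm:capacity} adapts the squeezing argument used to construct exponential attractors \citep{eden}.

\section{Conclusion}

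A transformer can enter a state that influences it forever, even when its cache has only one possible limit. The information retained is at most logarithmic in the length of the context. For sampled text with a tame limit set, its rate is the total excess over $\frac12$ of the exponents of the cache dynamics.

Several cases remain open. For limit sets that are not tame we prove only an upper bound. When the top exponent is exactly $\frac12$, we show that the permanent memory is $o(\log n)$ but do not decide whether it vanishes. Finally, our results are asymptotic for a fixed model with bounded attention scores and untruncated sampling. They do not say at what length a trained model enters this regime.

\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a human reader or a proof assistant.

\begin{thebibliography}{99}
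\small

\bibitem[Athreya and Karlin(1968)]{athreyakarlin}
K.~B. Athreya and S.~Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Ann. Math. Statist.}, 39, 1968.

\bibitem[Bena\"im(1999)]{benaim}
M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.

\bibitem[Bena\"im and Hirsch(1995)]{benaimhirsch}
M.~Bena\"im and M.~W. Hirsch. Chain recurrence in surface flows. \emph{Discrete Contin. Dynam. Systems}, 1, 1995.

\bibitem[Benveniste et~al.(1990)]{bmp}
A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Bialek et~al.(2001)]{bialek}
W.~Bialek, I.~Nemenman, and N.~Tishby. Predictability, complexity, and learning. \emph{Neural Computation}, 13, 2001.

\bibitem[Blackwell and Kendall(1964)]{blackwell}
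D.~Blackwell and D.~Kendall. The Martin boundary for P\'olya's urn scheme, and an application to stochastic population growth. \emph{J. Appl. Probab.}, 1, 1964.

\bibitem[Blumer et~al.(2026)]{blumer}
K.~Blumer, D.-C. Juan, J.~Kleinberg, R.~Kumar, C.~Rashtchian, and A.~Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

\bibitem[Clarke and Barron(1990)]{clarke}
B.~S. Clarke and A.~R. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory}, 36, 1990.

\bibitem[Eden et~al.(1994)]{eden}
A.~Eden, C.~Foias, B.~Nicolaenko, and R.~Temam. \emph{Exponential Attractors for Dissipative Evolution Equations}. Masson/Wiley, 1994.

\bibitem[Freedman(1965)]{freedman}
D.~A. Freedman. Bernard Friedman's urn. \emph{Ann. Math. Statist.}, 36, 1965.

\bibitem[Hahn(2020)]{hahn}
M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{Trans. Assoc. Comput. Linguistics}, 8, 2020.

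\bibitem[Hall and Heyde(1980)]{hallheyde}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Janson(2004)]{janson}
S.~Janson. Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.}, 110, 2004.

\bibitem[Kaimanovich and Vershik(1983)]{kaimanovich}
V.~A. Kaimanovich and A.~M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.}, 11, 1983.

\bibitem[Katharopoulos et~al.(2020)]{katharopoulos}
A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret. Transformers are RNNs: fast autoregressive transformers with linear attention. In \emph{ICML}, 2020.

\bibitem[Kesten and Stigum(1966)]{kestenstigum}
H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.

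\bibitem[Lian and Lu(2010)]{lianlu}
Z.~Lian and K.~Lu. Lyapunov exponents and invariant manifolds for random dynamical systems in a Banach space. \emph{Mem. Amer. Math. Soc.}, 206, 2010.

\bibitem[Mori and Hisakado(2015)]{mori}
S.~Mori and M.~Hisakado. Correlation function for generalized P\'olya urns: finite-size scaling analysis. \emph{Phys. Rev. E}, 92, 2015.

\bibitem[Pesin(1977)]{pesin}
Ya.~B. Pesin. Characteristic Lyapunov exponents and smooth ergodic theory. \emph{Russian Math. Surveys}, 32, 1977.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem[Ruelle(1978)]{ruelle}
D.~Ruelle. An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.}, 9, 1978.

\bibitem[Sch\"utz and Trimper(2004)]{schutz}
G.~M. Sch\"utz and S.~Trimper. Elephants can always remember: exact long-range memory effects in a non-Markovian random walk. \emph{Phys. Rev. E}, 70, 2004.

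\bibitem[Simon(1985)]{simon}
L.~Simon. Isolated singularities of extrema of geometric variational problems. In \emph{Harmonic Mappings and Minimal Immersions}. Springer, 1985.

\bibitem[Thieullen(1987)]{thieullen}
P.~Thieullen. Fibr\'es dynamiques asymptotiquement compacts. Exposants de Lyapounov. Entropie. Dimension. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 4, 1987.

\bibitem[Xiang(2026)]{xiang}
S.~Xiang. A conditional no-hair theorem for transformers: how language models forget their prompt. arXiv:2610.24133, 2026.

\bibitem[Yellin Bergovoy et~al.(2026)]{yellin}
R.~Yellin Bergovoy, Y.~David, and D.~Gower. Rate, class, and the missing conserved quantity in language models: contraction, metastability and a measured memory horizon. arXiv:2612.07486, 2026.

\end{thebibliography}

\end{document}
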